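\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\boxdef}[2]{\begin{center}\fbox{\parbox{0.85\textwidth}{%
  \centerline{\textsc{#1}}\smallskip #2}}\end{center}}

\begin{document}

\title{Fair but Unstable:\\
On the Capacity of Bottleneck-Based Sharing of Multiple Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Criteria for the fair sharing of multiple resources are usually stated
for a fixed set of users, whereas real jobs arrive, are served, and
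leave. We ask how much load a system with $m$ resources is guaranteed to
carry when fairness is defined through bottlenecks. In the standard
model, with Poisson arrivals, exponential job sizes and fixed usage
profiles, we determine the answer up to constant factors for two
criteria. The first is bottleneck max fairness, the idealized outcome of
running fair queueing separately at each resource. It obeys a cube law:
every such policy is stable if the cubes of the loads sum to less than
1, and there are systems with all loads $O(m^{-1/3})$ in which every
such policy is unstable. With $8/27$ in place of 1, the stability result
holds for all size distributions of finite mean. The second criterion is
the ``no justified complaints'' condition of Dolev, Feitelson, Halpern,
Kupferman and Linial. The load up to which it guarantees stability is
$\Theta(\log m/m)$, only a logarithmic factor more than is guaranteed by
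never idling.
\end{abstract}

\noindent\textbf{Keywords:} Resource allocation, bottlenecks, fair
queueing, stability

\section{Introduction}

A scheduler that shares a computer system among jobs is expected to
treat them fairly, and also to keep up with the work they bring. With a
single resource the two goals do not interfere, since any scheduler that
never idles keeps up with any load below 100\%. With several resources
this is no longer so. A job needs processing, disk and network
bandwidth together, and slowing it down on one of them may leave the
others unused.

Dolev et al.\ \cite{dolev} proposed to judge fairness only at the
\emph{bottlenecks}, the resources that are fully used. An allocation has
\emph{no justified complaints} (NJC) if each user receives at least its
entitlement on one of them. They proved that such allocations exist,
observed that there may be many, and raised the questions of how to
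choose among them and how to use them on-line. Bonald and Roberts
\cite{br15} identified the choice that requires no coordination. If
each resource runs its own fair scheduler, then in equilibrium each job
has the \emph{largest} share of some bottleneck. They called this
\emph{bottleneck max fairness} (BMF) and recommended it as a practical
objective.

But does a system that is fair in this way keep up with its work? There
are good reasons to expect so. The allocations are Pareto efficient, and
no job starves. In a wired network, where a flow needs the same amount
of every link on its route, BMF is max-min fairness, which is stable
whenever all loads are below 1. The same is true, for arbitrary
requirements, of the two main alternatives to BMF: dominant resource
fairness and proportional fairness.

We show that the expectation is wrong, and find by how much. Suppose
that jobs arrive by Poisson processes, have exponentially distributed
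sizes, and use $m$ resources in fixed proportions. Let $\rho_j$ be the
load on resource $j$. Our main result is a \emph{cube law}. Every BMF
policy is stable if
\[
  \rho_1^3+\dots+\rho_m^3<1 .
\]
Conversely, there are systems with all loads $O(m^{-1/3})$ in which
\emph{every} BMF policy is unstable. Thus fair queueing at each resource
can fail at arbitrarily low load, and no rule for choosing among its
equilibria prevents this. The stability result extends to all size
distributions of finite mean if 1 is replaced by $8/27$.

We then answer the same question for the NJC condition itself. Define
the \emph{capacity} of a criterion to be the load up to which it
guarantees stability, over all systems with $m$ resources and all
policies that obey it. The resulting picture is as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Criterion & Capacity & \\
\hline
Pareto efficiency alone & $1/m$ & elementary\\
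No justified complaints & $\Theta(\log m/m)$ & Theorem~\ref{thm:njc}\\
Bottleneck max fairness & $\Theta(m^{-1/3})$ &
  Theorems~\ref{thm:cube} and~\ref{thm:unstable}\\
Dominant resource or proportional fairness & $1$ & \cite{ye,br14}\\
\hline
\end{tabular}
\end{center}

The constants in our general constructions are large, but the loss of
capacity is not confined to large systems. Section~\ref{sect:three}
gives an unstable BMF policy for three resources, all loaded below 1.

\section{Prior Work}

Dominant resource fairness is due to Ghodsi et al.\ \cite{drf}, and the
NJC condition to Dolev et al.\ \cite{dolev}. Gutman and Nisan \cite{gn}
showed that a market equilibrium, which in our setting is the
proportionally fair allocation, satisfies NJC. Zeldes and Feitelson
\cite{zf} designed an on-line scheduler that aims at NJC allocations.

Fair queueing \cite{dks} at every link of a network, with large windows,
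yields max-min fairness \cite{hahne}. Its use on resources of different
types was discussed by Ghodsi et al.\ \cite{drfq}, and the resulting
allocations were described by Bonald and Roberts \cite{br15}. Their
paper is the closest to ours. It evaluates BMF in the traffic model used
here and finds it close to proportional fairness in examples with two
resources. Section~4.1 of its arXiv version takes loads below 1 to be
sufficient for stability, without a proof for BMF. Our results show
that this is false in general. Bonald, Roberts and Vitale \cite{brv}
proved, in a fluid model with two resources, that local schedulers with
window control converge to BMF for a fixed set of flows. We take such
convergence for granted and study the slower time scale on which jobs
come and go.

The model for that time scale is due to Massouli\'e and Roberts
\cite{mr}. Stability at all loads below 1 is known for max-min
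fairness, proportional fairness and other utility-maximizing rules
\cite{dlk,bm,ye}. Bramson \cite{bramson10} extended the max-min result
to non-exponential sizes under a moment condition, and Bonald and
Roberts \cite{br14} noted the consequences for multiple resources. These
results concern rules that optimize a global objective. They do not
cover BMF, in which different resources may rank the same two jobs in
opposite orders.

Capacity can be lost under priorities and other Pareto-efficient rules
\cite{bm,hrz}, and in networks without congestion control \cite{bfp}. In
networks where a job visits its resources one after another, backlogs
can grow through oscillations \cite{rs}, under FIFO even at arbitrarily
low load \cite{bramson94,bgl}. Our constructions borrow from this work
the idea of a backlog that is passed on, enlarged, from phase to phase.

\section{Sharing Multiple Resources over Time}

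There are $m$ resources, each of capacity 1, and finitely many classes
of jobs. A job of class $k$ that runs at rate $x$ uses a \emph{share}
$xr_{kj}$ of resource $j$. This is the proportional usage assumption of
\cite{dolev}. We choose units so that $r_{kj}\ge0$ and
$\max_j r_{kj}=1$. An \emph{allocation} gives rates to the jobs present
so that the shares of each resource sum to at most 1. A resource for
which they sum to 1 is a \emph{bottleneck}.

Each job of class $k$ has a weight $w_k>0$, and its \emph{entitlement}
is its weight divided by the total weight of the jobs present.

\boxdef{No Justified Complaints}{Every job has a bottleneck on which its
share is at least its entitlement.}

\boxdef{Bottleneck Max Fairness}{Every job has a bottleneck on which no
job has a larger ratio of share to weight. We say that the job is
\emph{held} there.}

The definition in \cite{dolev} also accepts a job that runs at rate 1.
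In our units such a job fills a resource by itself, so this case is
included. BMF implies NJC, and NJC implies that the rate of a job is at
least its entitlement. Under BMF all jobs of a class have the same rate,
since a slower one could not be held anywhere. We may therefore speak of
a class being held.

\begin{remark}
For completeness, here is why BMF allocations exist. Given
$t\in[0,2/\min_k w_k]^m$, run the jobs of class $k$ at rate
$\min\{w_kt_j/r_{kj}: r_{kj}>0\}$. Add to each $t_j$ the difference
between 1 and the usage of $j$, and truncate to the allowed interval. By
Brouwer's theorem this map has a fixed point. There $t_j>0$ for all $j$,
no resource is overused, and every $j$ with $t_j<2/\min_k w_k$ is a
bottleneck. The resource that attains the minimum for a job of class $k$
has $w_kt_j\le1$, so the job is held there.
\end{remark}

Jobs of class $k$ arrive by a Poisson process of rate $\lambda_k>0$, and
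their sizes are identically distributed with mean
$\sigma_k\in(0,\infty)$. All arrivals and sizes are independent. A job
leaves when the integral of its rate reaches its size. The \emph{loads}
are
\[
  \ell_k=\lambda_k\sigma_k,\qquad \rho_{kj}=\ell_kr_{kj},\qquad
  \rho_j=\sum_k\rho_{kj}.
\]
We write $n_k$ for the number of jobs of class $k$ present and
$\phi_k\le1$ for their total rate, the \emph{throughput} of the class.
Also let $N=\sum_kn_k$, $y_k=w_kn_k$ and $Y=\sum_ky_k$.

A \emph{policy} chooses an allocation at every moment. It may use
randomization, a clock and the whole past, but it does not know future
arrivals or the sizes of unfinished jobs. It is an NJC policy or a BMF
policy if all its allocations are of that kind.

\begin{definition}
A policy is \emph{stable} if the expected length of a busy period, given
the history before it, is bounded by a constant. It is \emph{unstable}
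if, starting from the empty system, $N(t)\to\infty$ with positive
probability.
\end{definition}

If sizes are exponential and an NJC policy depends only on the vector
$n$, these notions are positive recurrence and transience of a Markov
chain. The \emph{capacity} of a criterion is the supremum of those
$\rho$ for which, in every system with $m$ resources, exponential sizes
and all $\rho_j\le\rho$, every policy that obeys the criterion is stable.

For example, a Pareto-efficient policy always has a bottleneck when jobs
are present. It therefore removes work, summed over the resources, at
rate at least 1, and is stable if $\sum_j\rho_j<1$. Nothing more is
guaranteed. If each of $m$ classes needs its own resource and a tiny
amount of all the others, then serving one class at a time is Pareto
efficient. So the capacity of Pareto efficiency is $1/m$.

\section{Properties of Fair Policies}
\label{sect:tools}

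We use one tool to prove stability and another to prove instability.

Suppose that some NJC (or BMF) policy is not stable. The continuation of
a policy after any history is again a policy. So there is a sequence of
NJC (or BMF) policies, each started with one newly arrived job, and of
finite horizons $T$, along which $\E\min(\tau,T)\to\infty$. Here $\tau$
is the time at which the system empties. For a process $F$, define
\[
  \av{F}=\frac{\E\int_0^{\min(\tau,T)}F(t)\,dt}{\E\min(\tau,T)} .
\]
This is an expectation under a probability measure. In statements about
these averages, $o(1)$ refers to the limit along the sequence, with the
system fixed.

\begin{lemma}\label{lem:avg}
We have $\av{\phi_k}\le\ell_k+o(1)$ for every $k$, and
$\av{\ind{N\le B}}=o(1)$ for every fixed $B$.
\end{lemma}
\begin{proof}
The service given to a class is at most the total size of its jobs, so
the first claim follows from Wald's identity.

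When $N\le B$, every job runs at rate at least some $\xi>0$. Fix $S$.
The time during which $N\le B$ and a job of size greater than $S$ is
present is at most $1/\xi$ times the total size of such jobs. Since the
means are finite, its contribution to the average can be made
arbitrarily small by taking $S$ large. From any other moment with
$N\le B$, the system empties within time $S/\xi$ unless a job arrives.
The probability of no arrival is a constant $\delta>0$. The expected
total duration of these moments is thus at most $S/(\xi\delta)$, which
contributes $o(1)$.
\end{proof}

Now let the sizes be exponential. Call $\lambda_k-\phi_k/\sigma_k$ the
\emph{drift} of $n_k$, and extend the term to linear functions of $n$.
Given a scale $M$, put $\Delta=M^{2/3}$. A period of time is
\emph{calm} if, on each of its subintervals, the change in each $n_k$ is
within $\Delta$ of the integral of its drift.

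\begin{lemma}\label{lem:calm}
Fix the system and a constant $C$. Under any policy, the $CM$ time units
that follow a stopping time are calm with conditional probability
$1-O(M^{-1/3})$. If during a calm period a linear function $f$ of $n$
has nonpositive drift whenever $f>0$, then
$f\le\max(f_0,0)+O(\Delta)$ throughout, where $f_0$ is its initial
value.
\end{lemma}
\begin{proof}
Subtracting the integrated drift from $n_k$ leaves a martingale with
unit jumps that occur at a bounded rate. Its variance is $O(M)$, so
Doob's inequality gives the first claim. For the second, apply calmness
from the last time at which $f\le0$, or from the start if there is none.
\end{proof}

We apply the lemma to successive periods whose scales grow at least
geometrically. If the first scale is large, the failure probabilities
sum to less than 1, so with positive probability all the periods are
calm. Any required initial state is reached from the empty system with
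positive probability, by a run of arrivals without departures.

\section{The Capacity of Fair Queueing}

The following two theorems show that the capacity of BMF is
$\Theta(m^{-1/3})$.

\begin{theorem}\label{thm:cube}
If sizes are exponential and $\sum_j\rho_j^3<1$, then every BMF policy
is stable. The same holds for arbitrary size distributions of finite
mean if $\sum_j\rho_j^3<8/27$.
\end{theorem}

\begin{theorem}\label{thm:unstable}
There is a constant $C$ such that for every $m$ there is a system with
$m$ resources, equal weights, exponential sizes and
$\max_j\rho_j\le Cm^{-1/3}$, in which every BMF policy is unstable.
\end{theorem}

\subsection{Proof Structure}

We first explain informally where the cube comes from. A fair scheduler
favors jobs that ask little of it. A large group of jobs, each with a
small requirement, can therefore occupy almost all of a resource and
squeeze out a smaller class that shares it. If all loads are about
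$\rho$, the smaller class is pushed below its arrival rate when it has
about $\rho$ times as many jobs as the group. To hold back another group
as large as itself, a group must thus meet it in about $1/\rho$ pieces,
each on a separate resource. Moreover, a group can fill its resources
for only a fraction $\rho$ of the time, so about $1/\rho$ groups must
take turns. One resource for each ordered pair of groups and each piece
makes $\rho^{-3}$ resources.

The proof of Theorem~\ref{thm:cube} shows that no design does better. It
attaches a price to each bottleneck and bounds the total price in two
ways. Prices must be high for jobs to accumulate, and high prices
require some large classes to be served quickly. Comparing the
\emph{square roots} of the two bounds, on average over time, gives the
cube law.

The difficulty in Theorem~\ref{thm:unstable} is that groups that can
block each other admit many BMF allocations, some of which may be
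efficient. We arrange the groups on a cycle and keep half of it almost
empty, which leaves the policy no useful choice. Before turning to these
proofs we give a small example, in which we make the choice ourselves.

\subsection{The Case \boldmath$m=3$}
\label{sect:three}

Dolev et al.\ \cite{dolev} observed that two fair allocations for the
same users may have different bottlenecks. Their average may then have
no bottleneck at all, and a policy that alternates between them loses
capacity.

\begin{proposition}
There is a system with three resources, three classes, equal weights,
exponential sizes and all loads below 1 that has an unstable BMF policy
depending only on $n$.
\end{proposition}
\begin{proof}
Let the mean sizes be 1, and let
$r_1=(1,0,\frac35)$, $r_2=(0,1,\frac35)$, $r_3=(1,1,\frac79)$. With
$n^*=\max(n_1,n_2)$, consider the allocations
\[
 \text{A:}\quad \phi_k=\frac{n_k}{Nr_{k3}};\qquad\qquad
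 \text{B:}\quad \phi_1=\phi_2=\frac{n^*}{n^*+n_3},\quad
 \phi_3=\frac{n_3}{n^*+n_3}.
\]
On the diagonal $n_1=n_2=n_3$, allocation A is
$(\frac59,\frac59,\frac37)$ and uses $\frac{62}{63}$ of resources 1 and
2. Allocation B is $(\frac12,\frac12,\frac12)$ and uses $\frac{89}{90}$
of resource 3. Both are therefore feasible in a cone around the
diagonal. Both are BMF there. In A all classes are held at resource 3.
In B classes 1 and 2 are held at resources 1 and 2, and class 3 is held
together with the larger of them. Inside the cone use A if
$n_1+n_2>2n_3$ and B otherwise. Outside it use any BMF allocation.

Let $\lambda=(\frac{19}{36},\frac{19}{36},\frac{13}{28})
+\varepsilon(1,1,1)$ with $\varepsilon=10^{-3}$. The first term is the
average of the two throughput vectors above, and all loads are below
$0.997$. On the diagonal the drift of $n$ is
$\pm(-\frac1{36},-\frac1{36},\frac1{28})+\varepsilon(1,1,1)$, with the
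plus sign for A. Hence, if the cone is narrow enough,
$H=(9n_1+9n_2+14n_3)/32$ has drift at least $\varepsilon/2$ in it. Also
each of $\pm(n_1-n_2)$ and $\pm(n_1+n_2-2n_3)$ has nonpositive drift
when it is positive.

Start at $(M,M,M)$ with $M$ large, and suppose that successive periods
of lengths $M,2M,4M,\dots$ are calm at those scales. While the state is
in the cone, Lemma~\ref{lem:calm} bounds the differences between the
$n_k$ by $O((M+t)^{2/3})$, and
$H\ge M+\varepsilon t/2-O((M+t)^{2/3})$. So the state never leaves the
cone, and $N\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cube}}

Suppose that some BMF policy is not stable, and form the averages of
Section~\ref{sect:tools}. Let $\psi_k=\phi_k/\ell_k$ be the throughput
of class $k$ relative to its load, and put
\[
  u_k=\av{\sqrt{y_k}},\qquad v_k=\av{\psi_k\sqrt{y_k}} .
\]
A class with $v_k=0$ is almost surely absent, and we omit it from all
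sums. The proof rests on two lemmas. The first uses only fairness, and
the second uses the dynamics.

\begin{lemma}\label{lem:cube}
$\displaystyle\sum_k\frac{u_k^3}{v_k}\le
 \Bigl(\sum_j\rho_j^3\Bigr)\sum_kv_k^2 .$
\end{lemma}
\begin{proof}
Consider one BMF allocation. If $j$ is a bottleneck, let its price $p_j$
be the reciprocal of the largest ratio of share to weight on $j$.
Otherwise let $p_j=0$. Class $k$ uses $a_{kj}=\rho_{kj}\psi_k$ of
resource $j$, and
\begin{equation}\label{eq:price}
  p_ja_{kj}\le y_k,\quad\text{with equality if $k$ is held at $j$.}
\end{equation}
Put $b_k=\max_jp_j\rho_{kj}$ and $P=\sum_j\rho_jp_j$. Then
$y_k=b_k\psi_k$, both sides being zero for an absent class, and
$\sum_kb_k\le P$.

We first bound $P$ from below. Since
$\sqrt{y_k}=(\psi_k\sqrt{y_k})^{1/3}(\sqrt{b_k})^{2/3}$, H\"older's
inequality gives $u_k^3\le v_k\av{\sqrt{b_k}}^2$. By the convexity of
the Euclidean norm,
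\begin{equation}\label{eq:lower}
  \sum_k\frac{u_k^3}{v_k}\le\sum_k\av{\sqrt{b_k}}^2
  \le\Bigl\langle\Bigl(\sum_kb_k\Bigr)^{1/2}\Bigr\rangle^2
  \le\av{\sqrt P}^2 .
\end{equation}

For the upper bound, let $\pi_k=v_k/\sqrt{y_k}$ for each class present.
Summing over these classes, define
\[
  X_j=\sum_k\frac{a_{kj}}{\pi_k}
     =\sum_k\rho_{kj}\frac{\psi_k\sqrt{y_k}}{v_k},\qquad
  Z=\sum_k\pi_k\psi_ky_k=\sum_kv_k\psi_k\sqrt{y_k}.
\]
Thus $\av{X_j}\le\rho_j$ and $\av{Z}=\sum_kv_k^2$. Now
$a_{kj}^3=\rho_{kj}\cdot(a_{kj}/\pi_k)\cdot(a_{kj}\pi_k\psi_k)$. So for
a bottleneck $j$, H\"older's inequality with three factors gives
\[
  1=\Bigl(\sum_ka_{kj}\Bigr)^3\le\rho_jX_j\sum_ka_{kj}\pi_k\psi_k .
\]
Multiplying by $p_j$ and using \eqref{eq:price}, we obtain
$p_j\le\rho_jX_jZ$. This holds trivially for the other resources. Hence
$P\le Z\sum_j\rho_j^2X_j$, and by the Cauchy--Schwarz inequality
\[
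  \av{\sqrt P}^2\le\av{Z}\sum_j\rho_j^2\av{X_j}
  \le\Bigl(\sum_j\rho_j^3\Bigr)\sum_kv_k^2 .
\]
Together with \eqref{eq:lower}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:balance}
Let $\kappa=1$ for exponential sizes and $\kappa=3/2$ in general. There
is a constant $D$ such that $v_k\le\kappa u_k+D$ along the sequence.
\end{lemma}
\begin{proof}
It suffices to show that
\begin{equation}\label{eq:balance}
  \av{\phi_k\sqrt{n_k}}\le\kappa\ell_k\av{\sqrt{n_k+1}}+o(1).
\end{equation}
For exponential sizes, consider $\sum_{i=1}^{n_k}\sqrt i$. It is
nonnegative and initially at most 1, and its expected rate of change is
$\lambda_k\sqrt{n_k+1}-(\phi_k/\sigma_k)\sqrt{n_k}$. Dynkin's formula
gives \eqref{eq:balance}.

In general, label each job of class $k$ with the value of $n_k$ just
after its arrival. The $i$th oldest job of the class that is present has
label at least $i$. If $x_k$ is the common rate of these jobs, then
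\[
  \phi_k\sqrt{n_k}=x_kn_k^{3/2}\le\frac32x_k\sum_{i=1}^{n_k}\sqrt i
  \le\frac32\sum_{\text{jobs present}}x_k\sqrt{\text{label}} .
\]
On integrating over time, each job contributes at most $\frac32$ times
its size times the square root of its label. Arrivals are Poisson, and
the size of a job is independent of the history up to its arrival. The
expected total contribution is therefore at most
$\frac32\sigma_k+\frac32\ell_k\E\int_0^{\min(\tau,T)}\sqrt{n_k+1}\,dt$,
where the first term accounts for the initial job.
\end{proof}

For all $v\ge0$ we have $\max(v-D,0)^3\ge v^3-3Dv^2$. So
Lemma~\ref{lem:balance} gives $\kappa^3u_k^3/v_k\ge v_k^2-3Dv_k$, and
Lemma~\ref{lem:cube} yields
\[
  \Bigl(1-\kappa^3\sum_j\rho_j^3\Bigr)\sum_kv_k^2\le3D\sum_kv_k .
\]
The first factor is positive by assumption, so the $v_k$ are bounded
along the sequence. By Lemma~\ref{lem:cube} the $u_k$ are bounded too.
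But $\sum_ku_k\ge\av{\sqrt Y}$, which tends to infinity by
Lemma~\ref{lem:avg}. This contradiction proves Theorem~\ref{thm:cube}.
\qed

\subsection{Proof of Theorem~\ref{thm:unstable}}

\begin{construction}
Let $L$ be a sufficiently large integer, and set
\[
  K=2L+3,\quad G=10^8,\quad q=GL,\quad \gamma=1/L,\quad
  \alpha=20/q,\quad \lambda=8\gamma .
\]
There are $K$ \emph{groups}, indexed modulo $K$, each consisting of $q$
classes. Every class has arrival rate $\lambda$, mean size 1 and weight
1. Every class has a \emph{private} resource, on which its requirement
is 1. In addition, for every group $g$, every $1\le i\le L+1$ and every
class $k$ in group $g+i$, there is a resource $(g,k)$, called a
\emph{gate of $g$}. Each class of group $g$ has requirement $\alpha$ on
it, and class $k$ has requirement $\beta_i$, where
\[
  \beta_1=\gamma,\qquad \beta_2=\dots=\beta_L=\tfrac12,\qquad
  \beta_{L+1}=80\gamma .
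\]
All other requirements are zero.
\end{construction}

There are $Kq(L+2)=\Theta(L^3)$ resources, and each load is at most
$21\lambda=O(1/L)$. It suffices to show that every BMF policy is
unstable in this system. Other large values of $m$ are then handled by
adding unused resources, and bounded values by overloading one resource
and enlarging $C$.

The backlog will travel around the cycle, with one group emptying in
each phase. Most gates serve to block the groups that are waiting. The
small value of $\beta_1$ lets the next group take over this task before
the current one is empty. The value of $\beta_{L+1}$ keeps the last
waiting group from starting a second wave.

By symmetry we describe only the phase in which group 0 empties. Groups
$L+2,\dots,K-1$ are then called \emph{light}. Let $N_g$ be the number of
jobs in group $g$. Put $Q=4q$. For a class $k$ in light group $i$ let
$z_k=n_k/Q^i$, and let $z$ be the largest of these numbers.

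\begin{lemma}\label{lem:static}
Suppose that for some $M>0$,
\begin{itemize}\itemsep0pt
\item[(H1)] $n_k\le3M$ for all classes, and $n_k\ge M/5$ in groups 1
  and 3;
\item[(H2)] $n_k\le15n_{k'}$ for all $k,k'$ in group 0;
\item[(H3)] $N_i<n_k$ whenever $i$ is light and $k$ is in group 0 or 1.
\end{itemize}
Then in every BMF allocation:
\begin{itemize}\itemsep0pt
\item[(a)] all jobs of group 0 have the same rate, and their total
  throughput is between $q/40$ and $q/20$;
\item[(b)] $\phi_k\le3M/(\gamma N_0)$ in group 1, $\phi_k\le15/G$ in
  group 2, and $\phi_k\le\lambda/4$ in groups $3,\dots,L$;
\item[(c)] $\phi_k\ge2\lambda$ for every light class with
  $z_k\ge z/2>0$.
\end{itemize}
\end{lemma}
\begin{proof}
Group $g$ uses the same amount $U_g=\alpha\sum_{k\in g}\phi_k$ of each
of its gates. Let $s_g=1-U_g$. For a class $k$ in group $g+i$ we have
\begin{equation}\label{eq:gate}
  \beta_i\phi_k\le s_g,
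\end{equation}
with equality exactly when $(g,k)$ is a bottleneck. We use two facts.

First, $\beta_i\phi_k\le\frac12$, so a gate of $g$ can be a bottleneck
only if $U_g\ge\frac12$. If class $k$ is held at $(g,k)$, it has at
least as large a share per job as group $g$, and no larger a share in
total. Hence $N_g\ge n_k$.

Second, a class of group $g$ that is held at a gate $(g,k')$ has the
highest rate per job in its group. If it also has the lowest, then all
jobs of the group have the same rate, and no job has a share above
$1/N_g$ on that gate. In this case $s_g\le n_{k'}/N_g\le3M/N_g$.

Now let $g\in\{0,1\}$, and let $k$ be a class of $g$ with the lowest
rate per job. The counts within $g$ differ by a factor of at most 15, so
$\phi_k\le n_k/(\alpha N_g)\le15/20$. Thus $k$ is not held at its
private resource. By (H3) and the first fact, it is not held at a gate
of a light group. For $g=0$ only the gates of group 0 remain. This
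proves (a) and $s_0\le3M/N_0$, and \eqref{eq:gate} gives the claim about
group 1.

For $g=1$, either $k$ is held at a gate of group 1, or it is held at
$(0,k)$. In these two cases we have, respectively,
\[
  s_1\le3M/N_1\le15/q\le\gamma
  \qquad\text{or}\qquad s_0=\gamma\phi_k\le\gamma .
\]
Apply \eqref{eq:gate} in each case. A class in groups $3,\dots,L$ has
throughput at most $2\gamma=\lambda/4$. A class in group 2 has
throughput at most $\max(15/G,2\gamma)=15/G$. This proves (b). A class
in group $L+1$ has throughput at most $\max(2\gamma,1/80)=1/80$. It
follows that $U_g\le\frac14$ for $2\le g\le L+1$, so no gate of these
groups is a bottleneck.

Finally let $k$ be as in (c), in light group $i$. A light group $i'<i$
has $N_{i'}\le qQ^{i-1}z=Q^iz/4<n_k$, so $k$ is not held at its gates.
Three possibilities remain.
\begin{itemize}\itemsep0pt
\item If $k$ is held at its private resource, then $\phi_k=1$.
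\item If $k$ is held at a gate of group $i$, then $U_i\ge\frac12$. Class
  $k$ has the highest rate in its group, and at least half the highest
  count. So $U_i\le2q\alpha\phi_k$, and $\phi_k\ge1/80$.
\item If $k$ is held at $(1,k)$, then $i=L+2$ and
  $\phi_k=s_1/(80\gamma)$. No resource is used by more than $6qM$ jobs,
  so every job has rate at least $1/(6qM)$. A class of group 3 thus has
  throughput at least $1/(30q)$, and \eqref{eq:gate} gives
  $s_1\ge1/(60q)$. Hence $\phi_k\ge1/(4800G)$.
\end{itemize}
All three bounds exceed $2\lambda$ when $L$ is large.
\end{proof}

\begin{definition}
Let $a_0=\frac14$, $a_1=\frac13$, and $a_i=(L-i)/(2L)$ for $2\le i\le L$.
Let $\eta=\lambda/(10Q^K)$. A state is \emph{$(0,M)$-ready} if
$n_k\le2M$ for all classes, $n_k\ge a_iM$ in group $i$ for
$0\le i\le L$, and $n_k\le\eta M$ in the light groups. Rotating the
indices by $g$ defines a \emph{$(g,M)$-ready} state.
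\end{definition}

\begin{lemma}\label{lem:phase}
Let $M$ be sufficiently large in terms of $L$. Suppose that the state at
time 0 is $(0,M)$-ready and that $[0,140M]$ is calm. Under any BMF
policy, the first time $T$ at which $N_0\le\eta M$ lies in $[4M,140M]$,
condition (H1) holds up to $T$, and the state at $T$ is
$(1,M+\lambda T)$-ready.
\end{lemma}
\begin{proof}
For now let $T$ be the first time at which $N_0\le\eta M$, or one of
(H1)--(H3) fails, or $t=140M$. Lemma~\ref{lem:static} applies on
$[0,T)$. We show that only the first alternative can occur.

\emph{Group 0.} By (a), the drift of $N_0$ is between $-q/20$ and
$-q/60$. Therefore
\begin{equation}\label{eq:drain}
  N_0(t)\ge q(T-t)/60-q\Delta\qquad(0\le t\le T).
\end{equation}
Taking $t=0$ gives $T\le120M+60\Delta<140M$. For $k,k'$ in group 0, the
function $f=n_k-8n_{k'}$ is initially nonpositive. Its drift is
$-7\lambda-xf$, where $x$ is the common rate of the jobs of the group.
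So $n_k\le8n_{k'}+O(\Delta)$ by Lemma~\ref{lem:calm}. Since
$N_0(T)\ge\eta M-1$, each class of the group has at least $\eta M/(9q)$
jobs at time $T$, and (H2) holds at $T$.

\emph{Groups $1,\dots,L$.} For $t\le T-M/50$, inequality
\eqref{eq:drain} gives $N_0(t)\ge qM/4000$. By (b), a class of group 1
then has throughput at most $12000/G$. Its total service in $[0,T]$ is
therefore at most $140M\cdot12000/G+M/50<0.04M$. Using (b) for the other
groups as well, we find that
\begin{equation}\label{eq:wait}
  n_k(T)\ge
  \begin{cases}
    0.29M & \text{in group 1,}\\
    0.4M & \text{in group 2,}\\
    a_iM+\frac34\lambda T-\Delta & \text{in group $i$, $3\le i\le L$.}
  \end{cases}
\end{equation}
Every class also satisfies $n_k(T)\le2M+\lambda T+\Delta$. So (H1) holds
at $T$.

\emph{Light groups.} We claim that on $[0,T]$,
\[
  z(t)<h(t):=\eta\max(M-10t,0)+4\Delta .
\]
Otherwise, let $t$ be the first time at which $z_k(t)\ge h(t)$ for some
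$k$. Let $s$ be the supremum of the earlier times at which $z_k\le h/2$,
or 0 if there are none. In either case $z_k(s)\le h(s)-2\Delta+1$. On
$(s,t)$ we have $z_k>h/2>z/2$, so by (c) the drift of $z_k$ is at most
$-\lambda/Q^K=-10\eta$. Hence
$z_k(t)\le h(s)-10\eta(t-s)-\Delta+1<h(t)$, a contradiction.

Each light group thus has at most $Q^Kh(T)/4$ jobs at time $T$. If
$T\le M/10$, this is at most $\lambda M/40+O(\Delta)$, whereas every
class of groups 0 and 1 still has at least $M/4-M/10-\Delta$ jobs. If
$T>M/10$, it is $O(\Delta)$, whereas those classes have at least
$\eta M/(9q)$ jobs. So (H3) holds at $T$.

\emph{The end of the phase.} We conclude that $N_0(T)\le\eta M$. Since
$N_0(0)\ge qM/4$ and the drift of $N_0$ is at least $-q/20$, we have
$T\ge4M$. Put $M'=M+\lambda T\le1.01M$. All counts are at most
$2M+\lambda T+\Delta\le2M'$. The light groups of the next phase are
$L+3,\dots,K-1$ and 0, and their counts are at most $\eta M'$. By
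\eqref{eq:wait}, the counts in groups 1 and 2 are at least $a_0M'$ and
$a_1M'$. Finally, for $3\le i\le L$,
\[
  a_iM+\tfrac34\lambda T-\Delta-a_{i-1}M'
  \ge\frac{\lambda T}4-\frac M{2L}-\Delta
  \ge\frac{8M}L-\frac M{2L}-\Delta>0 . \qedhere
\]
\end{proof}

Start from a ready state with a large scale $M$, and apply
Lemma~\ref{lem:phase} repeatedly. Each phase multiplies the scale by at
least $1+4\lambda$, so with positive probability all the periods are
calm. On that event the phases continue forever, and (H1) shows that
$N(t)\to\infty$. This proves Theorem~\ref{thm:unstable}. \qed

\section{The Capacity of No Justified Complaints}

Proportional fairness satisfies NJC, so no system with loads below 1 and
exponential sizes makes every NJC policy unstable. The question here is
what the condition guarantees by itself.

\begin{theorem}\label{thm:njc}
Let $m\ge2$, and let sizes be exponential.
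\begin{itemize}\itemsep0pt
\item[(a)] If all loads are at most $\ln m/(30m)$, then every NJC policy
  is stable.
\item[(b)] For an absolute constant $C$, there is a system with $m$
  resources, equal weights and all loads at most $C\ln m/m$ that has an
  unstable, time-dependent NJC policy.
\end{itemize}
\end{theorem}

Both parts reflect the same mechanism. A crowd of small jobs dilutes the
entitlements of larger jobs, which can then be made to wait without
complaint. The larger jobs in turn form a crowd that lasts a little
longer, and so on. A class of load $\ell$ extends the waiting by a
factor $1+\Theta(\ell)$. Creating the first crowd costs a factor
polynomial in $m$, and so the loads must sum to $\Theta(\log m)$.

\subsection{Proof of Theorem~\ref{thm:njc}(a)}

Suppose that some NJC policy is not stable, and form the averages of
Section~\ref{sect:tools}. Put $\Lambda=(\ln m)/30$, $\rho=\Lambda/m$ and
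$c=m^{-1/2}$. Note that $\sum_k\ell_k\le\sum_j\rho_j\le\Lambda$ and
$c\ell_k\le1$. Number the classes so that $\sigma_k/w_k$ is
nondecreasing. Let $f_k=y_k/Y$ be the total entitlement of class $k$,
and let $J$ be the set of bottlenecks. Summing the NJC condition over
the jobs of a class gives
\begin{equation}\label{eq:njc}
  f_k\le\phi_k,\qquad f_k\le\phi_k\sum_{j\in J}r_{kj}.
\end{equation}
We bound $\theta_k=\av{f_1+\dots+f_k}$ by induction, starting from
$\theta_0=0$. Define
\[
  A_k=c\ell_k\sum_{i>k}y_i,\qquad h_k=\frac{y_k}{y_k+A_k},\qquad
  V_k=y_kh_k,
\]
with $h_k=0$ when $y_k=0$. Thus $V_k$ is a version of $y_k$ that is
smoothed near zero. Smoothing at a fixed threshold is used in
\cite{hrz}; here the threshold moves with the later classes.

The function $y^2/(y+A)$ is convex in $y$ and vanishes at $y=0$. Writing
$h=y/(y+A)$, its partial derivatives are $h(2-h)$ in $y$ and $-h^2$ in
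$A$. So an arrival of class $k$ raises $V_k$ by at most $w_k\delta_k$,
where
\[
  \delta_k=\min\Bigl(1,\frac{2(y_k+w_k)}{y_k+w_k+A_k}\Bigr),
\]
and a departure of class $k$ lowers it by at least $w_kh_k$. A departure
of class $i>k$ raises it by at most $c\ell_kw_i$, and no other event
raises it. Apply Dynkin's formula to $V_k\ge0$ and multiply by
$\sigma_k/w_k$. The order of the classes and Lemma~\ref{lem:avg} give
\begin{equation}\label{eq:dynkin}
  \av{\phi_kh_k}\le\ell_k\av{\delta_k}+c\ell_k\Lambda+o(1).
\end{equation}

We claim that at all times
\begin{equation}\label{eq:point}
  \ell_k\delta_k\le2\ell_k\sum_{i<k}f_i+\frac12\phi_kh_k
  +\frac{16}c\sum_{j\in J}\rho_{kj}+\frac{4w_k}{cY}.
\end{equation}
If $\sum_{i<k}f_i\ge\frac12$, the first term suffices. Otherwise
$y_k+A_k\ge c\ell_kY/2$, so that
\[
  \ell_k\delta_k\le2\ell_kh_k+\frac{4w_k}{cY}
  \qquad\text{and}\qquad 2\ell_kh_k\le\frac{4f_k}c .
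\]
If $\phi_k\ge4\ell_k$, then $2\ell_kh_k$ is at most the second term of
\eqref{eq:point}. If $\phi_k<4\ell_k$, then \eqref{eq:njc} shows that
$4f_k/c$ is at most the third term. This proves the claim.

By Lemma~\ref{lem:avg}, $\av{1/Y}=o(1)$ and
$\av{\ind{j\in J}}\le\sum_kr_{kj}\av{\phi_k}\le\rho+o(1)$. Substituting
\eqref{eq:point} into \eqref{eq:dynkin}, we get
\[
  \av{\phi_kh_k}\le4\ell_k\theta_{k-1}
  +\frac{32\rho}c\sum_j\rho_{kj}+2c\ell_k\Lambda+o(1).
\]
Next, $f_k\le2\phi_kh_k+c\ell_k$. This follows from \eqref{eq:njc} when
$h_k\ge\frac12$, and from $y_k\le A_k$ otherwise. Therefore
\[
  \theta_k\le(1+8\ell_k)\theta_{k-1}
  +\frac{64\rho}c\sum_j\rho_{kj}+c\ell_k(1+4\Lambda)+o(1).
\]
For the last class $\theta_k=1$. Iterating and passing to the limit, we
obtain
\[
  1\le e^{8\Lambda}\Bigl(\frac{64\rho\Lambda}c+c\Lambda(1+4\Lambda)\Bigr)
  =e^{-7\Lambda}(\Lambda+68\Lambda^2)
  \le\frac1{7e}+\frac{68\cdot4}{49e^2}<0.81,
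\]
a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:njc}(b)}

\begin{construction}
Let $d\ge10$ be an integer, $L=\lceil2d\ln(2d^2)\rceil+1$, and
$\varepsilon=1/(2dL)$. The classes are arranged in \emph{levels}
$0,\dots,L$. Level 0 has $2d$ classes, and every other level has two.
Each class has its own \emph{home} resource, on which its requirement is
1. It has requirement $\varepsilon$ on the homes of all lower levels,
except that the classes of level $L$ have requirement $\frac12-\frac1d$
on the homes of level 0. All other requirements are zero. Every class
has weight 1 and load $\ell_k=4/d$. The mean size on level $i$ is $R^i$,
where $R$ is chosen below.
\end{construction}

There are $2d+2L=\Theta(d\log d)$ resources, each with load at most
$12/d$. As before, it suffices to find an unstable NJC policy for this
system.

For $0\le i\le L$ define \emph{allocation $i$} as follows. Each nonempty
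class above level $i$ gets throughput $2/d$. Then, going down through
levels $i,\dots,0$, each nonempty class takes all that is left of its
home. Within a class the throughput is split equally. The requirements
$\varepsilon$ consume at most $1/d$ of any resource, so the allocation
is feasible. A class that fills its home gets at least $1-1/d$ of it on
levels $1,\dots,L$, and at least $1/d$ on level 0. In allocation $L$, if
both classes of level $L$ are nonempty, a class of level 0 gets at most
$2/d$. In every allocation, the nonempty classes of one level have equal
throughputs.

A \emph{round} of scale $M$ uses allocation $L$ for time $M$. It then
uses allocations $0,\dots,L-1$ for times $t_0,\dots,t_{L-1}$, where
\[
  t_0=M/d,\qquad t_i=(t_0+\dots+t_{i-1})/d .
\]
Thus $t_i\ge M/d^2$ and $\sum_it_i=(M/d)(1+1/d)^{L-1}\ge2dM$. Let
$W_k=\sigma_kn_k$, which has drift $4/d-\phi_k$. Start from a state in
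which the classes of level $L$ have equal $W_k\in[2M_0,3M_0]$ and all
others are empty. Run rounds of scales $M_0,2M_0,4M_0,\dots$, and
suppose that all are calm. For large $M_0$ this has positive
probability.

Consider a round of scale $M$ that starts with $W_k\ge2M$ on level $L$.
These two classes lose at most $M+o(M)$ under allocation $L$, and then
gain at least $(2/d)\cdot2dM-o(M)$. So they have $W_k\ge M/2$ throughout
the round and $W_k\ge4M$ at its end. By induction this holds in every
round, and $N\to\infty$.

It remains to check that nobody can complain. We must show that each
nonempty class receives at least $n_k/N$ of some bottleneck.

Take first a class that fills its home. For two classes of the same
level, $W_k-W_{k'}$ has nonpositive drift when it is positive. Applying
Lemma~\ref{lem:calm} to the rounds so far bounds it by $O(M^{2/3})$.
Since $N\ge M/R^L$, we have $n_k/N\le\frac1{2d}+o(1)$ on level 0 and
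$n_k/N\le\frac12+o(1)$ on the other levels. The class therefore receives
enough of its home.

Now take a class above level $i$, while allocation $i<L$ is in use. When
this allocation began, each class of level $i$ had $W_k\ge2t_i-o(M)$.
Indeed, its drift was at least $2/d$ during the preceding $dt_i$ time
units. It therefore keeps $W_k\ge M/(2d^2)$ for the whole time $t_i$,
and its home is a bottleneck. On the other hand, every class has
$W_k\le C_dM$, with $C_d$ depending only on $d$, because the time since
the first round began is at most a multiple of $M$ that depends only on
$d$. A class above level $i$ thus has $n_k/N\le2d^2C_d/R$. It receives
at least $2\varepsilon/d$ of each home of level $i$, which is enough if
$R=d^3C_d/\varepsilon$. We fix this $R$ and then take $M_0$ large.

The policy uses arbitrary NJC allocations until the initial state above
is reached. It then follows the rounds, abandoning them if they ever
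prescribe an allocation that violates NJC. It is an NJC policy, and with
positive probability it follows the rounds forever and $N\to\infty$.
\qed

\section{Conclusions}

Fairness at the bottlenecks does not by itself ensure that a system
keeps up with its work. In the model studied here, the load it
guarantees is of order $\log m/m$ for the no justified complaints
condition, and of order $m^{-1/3}$ for independent fair schedulers. The
choice among allocations with no justified complaints therefore affects
stability. Proportional fairness is a choice that achieves full
capacity, while in the systems of Theorem~\ref{thm:unstable} no choice
among BMF allocations comes close.

For systems with few resources, the cube law is a usable provisioning
rule, since it involves only the loads. With exponential sizes, for
example, eight resources that are each less than half loaded can be
scheduled independently, whatever the profiles and weights of the jobs.
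With arbitrary sizes of finite mean the same holds below one third.

Several questions remain. We have not tried to optimize the constants in
the constructions, and the exact capacities for small $m$ are not
determined here. We do not know whether $8/27$ can be replaced by 1 for
general sizes, or whether Theorem~\ref{thm:njc}(a) extends beyond
exponential sizes. Finally, our model assumes that rates adjust
instantly. It would be useful to know whether the cube law survives when
the packet-level behavior of the schedulers is modeled explicitly.

\end{document}
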